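# Existence results for hemivariational-like inequalities with multipliers in a nonconvex subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahalik, Nahak and Agarwal solved a hemivariational-like inequality on a weakly compact convex set, for jointly monotone and suitably continuous data and a locally Lipschitz superpotential $J$ composed with a compact linear operator. Under the same hypotheses we obtain a solution whose multiplier lies in a nonconvex subdifferential of $J$. This set is contained in Clarke's generalized gradient and can be strictly smaller. In finite dimensions it is also contained in Vichery's homological subdifferential. Joint monotonicity may be relaxed to stable quasimonotonicity, and $J$ need only be continuous and locally Lipschitz along a closed subspace of finite codimension. For such $J$ the conclusion has Fritz John form, and it has the normal form under a qualification condition that cannot be omitted. Unbounded sets in reflexive spaces are treated under coercivity.

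**Key Words:** Hemivariational-like inequality, KKM principle, Weak slope, Homological subdifferential, Coercivity conditions

**Mathematics Subject Classification:** Primary 49J40, 49J52; Secondary 47J20, 55M20.

## 1 Introduction

Hemivariational inequalities go back to Panagiotopoulos [1], who used Clarke's generalized gradient [2] to describe laws derived from nonconvex energies. Their existence theory follows two main lines. One uses pseudomonotone operators in the sense of Brezis [3] (see [4]). The other uses Fan's KKM principle [5] with generalized monotonicity. Zhang and He [6] treated stably quasimonotone maps, and their theorem was extended by Tang and Huang [7], Wangkeeree and Preechasilp [8], and Ceng et al. [9]. Both lines rely on the convexity of Clarke's gradient and on a Lipschitz condition for the superpotential.

Let $E$ and $F$ be real Banach spaces and let $C\subset E$ be nonempty, closed and convex. We are given $A:C\to2^{E^*}$ with nonempty values, $T:E^*\times C\times C\to\mathbb R$, $\beta:C\times C\to E$, $\mu:C\times C\to[-\infty,+\infty]$, a bounded linear operator $\gamma:E\to F$, and $J:F\to\mathbb R$. Put $\mathcal D(\mu)=\{u\in C:\mu(u,v)>-\infty\ \forall v\in C\}$. For locally Lipschitz $J$, write $J^\circ$ and $\partial J$ for Clarke's derivative and gradient. The generalized hemivariational-like inequality problem (GHLIP) of Mahalik, Nahak and Agarwal [10] asks for $u\in\mathcal D(\mu)$ and $u^*\in A(u)$ with
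$$T(u^*,u,v)+J^\circ(\gamma u;\gamma\beta(v,u))+\mu(u,v)\ge0,\quad\forall v\in C.\tag{1.1}$$
Let $\Theta$ be its solution set. Their main result [10, Theorem 3.1] gives $\Theta\neq\emptyset$ under the hypotheses recalled in Corollary 3.1 below.

For continuous $J$ we define a set $\partial_*J(y)\subset F^*$, in general nonconvex, and study the *refined GHLIP*: find $u\in\mathcal D(\mu)$ and $\xi\in\partial_*J(\gamma u)$ with
$$T(u^*,u,v)+\langle\xi,\gamma\beta(v,u)\rangle+\mu(u,v)\ge0,\quad\forall v\in C,\ \forall u^*\in A(u).\tag{1.2}$$
Always assuming that $\gamma$ is compact, we prove the following.

- (i) The hypotheses of [10, Theorem 3.1] already give a solution of (1.2). Every such solution lies in $\Theta$, but not conversely (Example 3.1).
- (ii) Joint monotonicity may be replaced by stable quasimonotonicity, required only for translations coming from $\partial_*J$ (Theorem 3.1). For single-valued $A$ and locally Lipschitz $J$, a Brezis-type condition also suffices (Theorem 3.2).
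- (iii) In Theorem 3.1, $J$ need only be continuous and locally Lipschitz along a closed subspace of finite codimension. If $\dim F<\infty$, every continuous $J$ is allowed. We obtain a Fritz John version of (1.2), and (1.2) itself under a qualification condition.
- (iv) The qualification cannot be dropped, and $\partial_*J$ cannot be replaced by the limiting subdifferential (Example 3.2).

The definition of $\partial_*J$ is a cohomological variant of the weak slope of Degiovanni and Marzocchi [11] (see also [12]), a tool designed for problems that have a potential. Its use of finite-dimensional directions follows Ioffe [13]. In $\mathbb R^n$ we show that $\partial_*J$ is contained in the homological subdifferential of Vichery [14].

The closest existence theorem with a nonconvex object that we know is due to Bonnisseau and Cornet [15]. They obtain marginal pricing equilibria, by approximation, for a normal cone smaller than Clarke's. There are also geometric relatives of the finite-dimensional case of our Proposition 3.1. One is Kashiwara's index theorem [16, Chapter IX] for subanalytic data. Another comes from symplectic topology, where Vichery's subdifferential is identified with a $\gamma$-support [17], and such supports carry the cohomology of the base manifold under compactness assumptions [18]. We know of no earlier result of the form (1.2).

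Section 2 introduces $\partial_*J$. Section 3 proves a KKM principle on its graph and the existence theorems for weakly compact $C$. Section 4 treats unbounded $C$, and Section 5 records the limits of the results.

## 2 Preliminaries and mathematical background

The set $C$ carries the weak topology, $F$ the norm topology and $F^*$ the weak\* topology. On weakly compact sets, sequential and topological (semi)continuity agree by the Eberlein–Šmulian theorem. A polytope is the convex hull of a nonempty finite set. An extended-real function $\varphi$ is convex if its epigraph is convex. In that case, for $0<t<1$,
$$\varphi(u)\le0\ \text{ and }\ \varphi(u+t(v-u))\ge0\quad\Longrightarrow\quad\varphi(v)\ge0.\tag{2.1}$$
We fix a field $\Bbbk$ and write $H^*$ for Čech cohomology over $\Bbbk$. For a compact Hausdorff pair, $H^*(Y,Y_0)$ equals the compactly supported cohomology $H_c^*(Y\setminus Y_0)$.

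**Definition 2.1.** Let $S$ be a metric space, $L$ a finite-dimensional normed space, and $D:S\to2^L$ a map with closed graph and bounded range. For a compact Hausdorff space $Y$ and a continuous $f:Y\to S$, consider the compact space
$$f^*D=\{(w,h)\in Y\times L:h\in D(f(w))\}$$
and its projection $\pi$ to $Y$. We call $D$ *essential* if
$$\pi^*:H^*(Y,Y_0)\to H^*(f^*D,\pi^{-1}Y_0)$$
is injective for every such $Y,f$ and every closed $Y_0\subset Y$.

**Remark 2.1.** A map with a continuous selection is essential, because $\pi$ then has a section. An essential map has nonempty values, as one sees by taking $Y$ to be a point. Essentiality is preserved by precomposition with continuous maps. It also passes to any larger map with closed graph and bounded range, because the old projection factors through the new one.

**Definition 2.2.** Let $J$ be continuous, $y\in F$ and $(\lambda,\xi)\in[0,\infty)\times F^*$. Write $\Delta(x,h)=J(x+h)-J(x)$. Given a finite-dimensional subspace $L\subset F$ and $\delta,\sigma>0$, define on $\overline B(y,\delta)\times[0,\delta]$
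$$D(x,t)=\{h\in L:\ \|h\|\le t,\ \ \Delta(x,h)\le t,\ \ \lambda\Delta(x,h)-\langle\xi,h\rangle\le-\sigma t\}.\tag{2.2}$$
Let $N(y)$ be the set of pairs $(\lambda,\xi)$ for which no choice of $L,\delta,\sigma$ makes $D$ essential. Put
$$\partial_*J(y)=\{\xi:(1,\xi)\in N(y)\},\qquad\partial_*^\infty J(y)=\{\xi:(0,\xi)\in N(y)\}.$$

**Remark 2.2.** The set $N(y)$ is invariant under positive scaling, and $D(x,0)=\{0\}$. For $\lambda=1$, omitting the condition $\Delta\le t$ does not change $\partial_*J$. Indeed, the other two conditions give $\Delta\le\|\xi\|t$, and one replaces $t$ by $t/(1+\|\xi\|)$.

When $L=F=\mathbb R^n$, the existence of a continuous selection of this simplified map, for some $\delta,\sigma$, says exactly that $J-\xi$ has positive weak slope at $y$ [11]. Thus in $\mathbb R^n$ every $\xi\in\partial_*J(y)$ makes that slope vanish.

**Lemma 2.1.** *Let $J$ be continuous.*

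- *(i) For $D$ as in (2.2), there is an open neighbourhood $W$ of $(\lambda,\xi)$ in $[0,\infty)\times F^*$ such that*
$$\lambda'\Delta(x,h)-\langle\xi',h\rangle\le-\sigma t/2\quad\text{whenever }(\lambda',\xi')\in W,\ h\in D(x,t).\tag{2.3}$$
- *(ii) The graph of $N$ is closed.*
- *(iii) If $J$ is Lipschitz near $y$, then $\partial_*J(y)\subset\partial J(y)$ and $\partial_*^\infty J(y)\subset\{0\}$.*
- *(iv) Every Fréchet subgradient of $J$ at $y$ lies in $\partial_*J(y)$.*

*Proof.* (i) Put $\kappa=\min\{1,\lambda'/\lambda\}$, with $\kappa=1$ if $\lambda=0$. Then $\lambda'-\kappa\lambda\ge0$, and for $h\in D(x,t)$,
$$\begin{aligned}\lambda'\Delta-\langle\xi',h\rangle&=\kappa(\lambda\Delta-\langle\xi,h\rangle)+(\lambda'-\kappa\lambda)\Delta+\langle\kappa\xi-\xi',h\rangle\\&\le\big(-\kappa\sigma+\lambda'-\kappa\lambda+\|(\kappa\xi-\xi')|_L\|\big)t.\end{aligned}$$
Since $\dim L<\infty$, the coefficient of $t$ tends to $-\sigma$ as $(\lambda',\xi')\to(\lambda,\xi)$.

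(ii) Suppose that $D$ is essential, $\|y'-y\|<\delta/2$ and $(\lambda',\xi')\in W$. By (i), the map (2.2) for $y',\lambda',\xi',L,\delta/2,\sigma/2$ contains a restriction of $D$. It is therefore essential, and $(\lambda',\xi')\notin N(y')$.

(iii) Suppose that $\langle\xi,h\rangle>\lambda J^\circ(y;h)$ for some $h$. Scale $h$ so that $\|h\|\le1$ and $\ell\|h\|\le1$, where $\ell$ is a local Lipschitz constant. For small $\delta,\sigma$, the map $(x,t)\mapsto th$ is a selection of (2.2) with $L=\mathbb Rh$. Hence $(\lambda,\xi)\in N(y)$ implies $\xi\le\lambda J^\circ(y;\cdot)$, which gives both inclusions.

(iv) For such $\xi$ and $\lambda=1$, the set $D(y,t)$ is empty for small $t>0$. $\square$

The next lemma compares $\partial_*J$ with Vichery's subdifferential and is not needed for the existence proofs. For closed $Z\subset\mathbb R^{n+1}$, let $SS(Z)$ be the microsupport of the constant sheaf $\Bbbk_Z$. It is closed and conic, and its nonzero covectors lie over the boundary of $Z$. We use three facts from [16, Propositions 5.3.8 and 5.4.14, Corollary 5.4.19].

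- (S1) If $Z+K\subset Z$ for a convex cone $K$ with nonempty interior, then all covectors in $SS(Z)$ are nonnegative on $K$.
- (S2) If $SS(Z)$ and $-SS(Z')$ share no nonzero covector over an open set, then $SS(Z\cap Z')\subset SS(Z)+SS(Z')$ over that set.
- (S3) If a smooth function $r$ is proper on $Z$, $a<b$, and $dr\notin SS(Z)$ wherever $a\le r<b$, then $H^*(Z\cap\{r<b\})\to H^*(Z\cap\{r\le a\})$ is an isomorphism.

For continuous $J:\mathbb R^n\to\mathbb R$, the homological subdifferential [14] is
$$\partial_HJ(y)=\{\xi:(y,J(y);-\xi,1)\in SS(\operatorname{epi}J)\}.$$

**Lemma 2.2.** *If $J:\mathbb R^n\to\mathbb R$ is continuous, then $\partial_*J(y)\subset\partial_HJ(y)$.*

*Proof.* Let $\xi\notin\partial_HJ(y)$. Replacing $J$ by $J-\xi$, we may assume $\xi=0$. Choose $\delta>0$ such that $SS(\operatorname{epi}J)$ contains no $(x',r;\eta,\tau)$ with
$$|x'-y|<3\delta,\qquad\tau>0,\qquad|\eta|\le\delta\tau.\tag{2.4}$$
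For $(x,t)\in\overline B(y,\delta)\times[0,\delta]$ put
$$D_0(x,t)=\{h:|h|\le t,\ \Delta(x,h)\le-\delta t\},\qquad D_1(x,t)=\{h:|h|\le t,\ \Delta(x,h)\le-\delta|h|\}.$$
Then $D_0\subset D_1$. We claim that
$$H_c^*\big(D_1(x,t)\setminus D_0(x,t)\big)=0.\tag{2.5}$$
For $t=0$ the set is empty. For $t>0$, let
$$\Gamma=\{(x',r):r\le J(x)-\delta|x'-x|\},\qquad Z=\Gamma\cap\operatorname{epi}J,\qquad a=J(x)-\delta t.$$
By (S1), the covectors $(\eta',\tau')$ of $SS(\Gamma)$ satisfy $|\eta'|\le-\delta\tau'$. So (S2) applies over $\{|x'-y|<3\delta\}$. A decomposition $(0,1)=(\eta,\tau)+(\eta',\tau')$ there would give (2.4). Hence $dr\notin SS(Z)$ over this open set, which contains $Z\cap\{r\ge a\}$.

Since $r$ is proper on $Z$, (S3) with $b>J(x)$ gives $H^*(Z,Z\cap\{r\le a\})=0$. As $Z\cap\{r\ge a\}$ is compact, this says that $H_c^*(\Lambda)=0$ for $\Lambda=Z\cap\{r>a\}$. The closed part of $\Lambda$ where $J(x')\le a$ is homeomorphic to a product with a half-open interval, so its $H_c^*$ vanishes. The rest of $\Lambda$ projects properly onto $x+(D_1(x,t)\setminus D_0(x,t))$, with compact intervals as fibres. This proves (2.5).

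Now take $f,Y,Y_0$ as in Definition 2.1. By (2.5) and the Leray spectral sequence with compact supports, the part of $f^*D_1\setminus f^*D_0$ over $Y\setminus Y_0$ has vanishing $H_c^*$. Thus restriction from $f^*D_1$ to $f^*D_0$ is an isomorphism in cohomology relative to the parts over $Y_0$. The map $D_1$ is essential, having the selection $h=0$. Hence $D_0$ is essential, and $0\notin\partial_*J(y)$ by Remark 2.2. $\square$

We also need a classical form of Brouwer's theorem.

**Lemma 2.3.** *Let $Q$ be an $n$-dimensional compact convex set with relative boundary $\partial Q$. Let $Y$ be compact Hausdorff and $\pi,q:Y\to Q$ continuous. If $\pi^*:H^n(Q,\partial Q)\to H^n(Y,\pi^{-1}\partial Q)$ is injective, then $\pi(w)=q(w)$ for some $w\in Y$.*

*Proof.* We have $H^n(Q,\partial Q)=\Bbbk$, so $Y\ne\emptyset$. This settles $n=0$. Otherwise identify $Q$ with a ball and suppose that $\pi\ne q$ everywhere. Let $r(w)$ be the point where the ray from $q(w)$ through $\pi(w)$ leaves the ball. Then $r=\pi$ on $\pi^{-1}\partial Q$. Thus $\pi$ is homotopic, as a map of pairs, to a map into $\partial Q$. Hence $\pi^*=0$, a contradiction. $\square$

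## 3 Existence results for the refined GHLIP with bounded constraint set

In this section $C$ is weakly compact. With the conventions $0\cdot(+\infty)=+\infty$ and $0\cdot(-\infty)=0$, put
$$\Psi_{\lambda,\xi}(u,v)=\langle\xi,\gamma\beta(v,u)\rangle+\lambda\mu(u,v),\qquad\Phi_{\lambda,\xi}(w^*,u,v)=\lambda T(w^*,u,v)+\Psi_{\lambda,\xi}(u,v).$$
We use the following hypotheses.

- (H1) $J$ is continuous, and there is a continuous linear surjection $\Pi:F\to\mathbb R^d$, $d\ge0$, such that every point of $F$ has a neighbourhood $U$ and a constant $\ell$ with $|J(x)-J(x')|\le\ell\|x-x'\|$ whenever $x,x'\in U$ and $\Pi x=\Pi x'$.
- (H2) $\gamma$ is compact. For all $u,v\in C$, $\beta(\cdot,u)$ is affine, $\beta(v,\cdot)$ is weakly continuous, $\mu(u,\cdot)$ is convex, $\mu(\cdot,v)$ is weakly upper semicontinuous (u.s.c.), $\beta(u,u)=0$ and $\mu(u,u)=0$.
- (H3) For all $w^*\in E^*$ and $u,v\in C$, $T(w^*,u,\cdot)$ is convex, $T(w^*,\cdot,v)$ is weakly u.s.c., and $T(w^*,u,u)=0$.
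- (H4) For $u,v\in C$ and $u^*\in A(u)$, there are $t_n\downarrow0$ in $(0,1)$ and $w_n^*\in A(w_n)$, where $w_n=u+t_n(v-u)$, such that
$$\limsup_n\max\{T(w_n^*,u,v),\,T(w_n^*,w_n,v)\}\le T(u^*,u,v).$$
- (H5) For $\xi\in\partial_*J(\gamma(C))$, $u,v\in C$, $u^*\in A(u)$ and $v^*\in A(v)$,
$$\Phi_{1,\xi}(u^*,u,v)>0\ \Longrightarrow\ \Phi_{1,\xi}(v^*,u,v)\ge0.$$

Hypothesis (H1) holds for every locally Lipschitz $J$, with $d=0$. If $\dim F<\infty$, it holds for every continuous $J$, with $\Pi$ an isomorphism.

Assume (H1) and that $\gamma$ is compact. Then $\gamma$ is weak-to-norm continuous on bounded sets, so $\gamma(C)$ is compact. Hence there are $R,\rho>0$ with
$$\Delta(y,h)\ge-R\|h\|\quad\text{for }y\in\gamma(C),\ \Pi h=0,\ \|h\|\le\rho.\tag{3.1}$$
Let $B_0\subset F^*$ be the closed ball of radius $R$ about $0$, let $B_1\subset\mathbb R^d$ be the closed Euclidean unit ball, and put $B=B_0\times B_1$. For $p=(a,b)\in B$ define
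$$\lambda_p=1-|b|,\qquad\xi_p=\lambda_pa+\Pi^*b.$$
The pair $(\lambda_p,\xi_p)$ is bounded and continuous in $p$. It never equals $(0,0)$, because $\Pi^*$ is injective. By Lemma 2.1(ii), the set
$$G=\{(u,p)\in C\times B:(\lambda_p,\xi_p)\in N(\gamma u)\}$$
is compact. Its fibres over $C$ need not be convex, yet the KKM principle holds on it.

**Proposition 3.1.** *Assume (H1) and let $\gamma$ be compact. Let $M(v)$, $v\in C$, be closed subsets of $G$ such that, for all $v_1,\dots,v_n\in C$,*
$$\{(u,p)\in G:u\in\operatorname{co}\{v_1,\dots,v_n\}\}\subset\bigcup_{i=1}^nM(v_i).\tag{3.2}$$
*Then $\bigcap_{v\in C}M(v)\ne\emptyset$.*

*Proof.* Suppose not. By compactness, $\bigcap_{i=1}^nM(v_i)=\emptyset$ for some $v_1,\dots,v_n$ with $n\ge1$. Put $P=\operatorname{co}\{v_1,\dots,v_n\}$ and $X=P\times B$, and write $z=(u,p)$ for points of $X$.

**Step 1.** *A compact set that misses $G$.* Take a partition of unity $(\varphi_i)$ on $X$ with $\varphi_i=0$ on $X\cap M(v_i)$. Put
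$$g(z)=\sum_i\varphi_i(z)v_i,\qquad Z=\{z\in X:g(z)=u\}.$$
If $z\in Z\cap G$, then (3.2), applied to those $v_i$ with $\varphi_i(z)>0$, puts $z$ in one of the corresponding sets $M(v_i)$. This is impossible. So the compact set $Z$ is disjoint from $G$.

**Step 2.** *Composition of descents.* We adapt the composition of local deformations used in [11]. At each point of $Z$, Definition 2.2 gives an essential map, and Lemma 2.1(i) gives a neighbourhood of the multiplier. By compactness, finitely many of these data $(y_j,\delta_j,\sigma_j,D_j,W_j)$, $1\le j\le m$, suffice for the open sets
$$U_j=\{z\in X:\|\gamma u-y_j\|<\delta_j/2,\ (\lambda_p,\xi_p)\in W_j\}$$
to cover $Z$. Take $m=0$ if $Z=\emptyset$. Choose continuous $\psi_j:X\to[0,1]$ vanishing outside $U_j$, with $\sum_j\psi_j>0$ on $Z$. Choose $\tau>0$ with $m\tau\le\rho$ and $m\tau\le\delta_j/2$ for all $j$. Let $r_j$ be the radial retraction of $F$ onto $\overline B(y_j,\delta_j)$.

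We construct compact spaces $X_j$ and continuous maps $\pi_j:X_j\to X$, $x_j:X_j\to F$. Start with $X_0=X$, $\pi_0=\mathrm{id}$ and $x_0(z)=\gamma u$. For $w\in X_{j-1}$ put
$$f_j(w)=\big(r_j(x_{j-1}(w)),\ \tau\psi_j(\pi_{j-1}(w))\big),$$
and define
$$X_j=f_j^*D_j,\qquad\pi_j(w,h)=\pi_{j-1}(w),\qquad x_j(w,h)=x_{j-1}(w)+h.$$
Thus a point $w\in X_m$ consists of $z=(u,p)=\pi_m(w)$ and increments $h_1,\dots,h_m$ with $\|h_j\|\le\tau\psi_j(z)$. Put
$$V(w)=\sum_jh_j,\qquad e(w)=\lambda_p\Delta(\gamma u,V(w))-\langle\xi_p,V(w)\rangle.$$
Both maps are continuous, and $\|V\|\le\rho$.

If $\psi_j(z)=0$, then $h_j=0$. If $\psi_j(z)>0$, then $z\in U_j$ and $x_{j-1}\in\overline B(y_j,\delta_j)$. In that case $r_j$ fixes $x_{j-1}$, and (2.3) applies to $h_j$. Summing over $j$ gives
$$e(w)\le-\frac\tau2\sum_j\sigma_j\psi_j(z).$$
Hence there is $c>0$ such that
$$e\le-2c\quad\text{on }\pi_m^{-1}(Z).\tag{3.3}$$

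**Step 3.** *A coincidence.* For every $h\in F$, some $a\in B_0$ satisfies $\langle a,h\rangle=-R\|h\|$. A finite partition of unity on the compact set $V(X_m)$ therefore gives a polytope $B_0'\subset B_0$ and a continuous map $\alpha:V(X_m)\to B_0'$ with
$$\langle\alpha(h),h\rangle\le-R\|h\|+c.\tag{3.4}$$
The set $Q=P\times B_0'\times B_1\subset X$ is compact, convex and finite-dimensional. Put $Y=\pi_m^{-1}(Q)$. Apply Definition 2.1 successively to the restrictions of $f_j$ to $\pi_{j-1}^{-1}(Q)$, with closed subsets $\pi_{j-1}^{-1}(\partial Q)$. This shows that
$$\pi_m^*:H^*(Q,\partial Q)\to H^*(Y,\pi_m^{-1}\partial Q)$$
is injective. For $w\in Y$ with $\pi_m(w)=z=(u,a,b)$, define
$$q(w)=\big(g(z),\ \alpha(V(w)),\ \operatorname{proj}_{B_1}(b-\Pi V(w))\big)\in Q.$$
By Lemma 2.3, $q(w)=\pi_m(w)$ for some $w$. For this $w$, writing $V=V(w)$, we have
$$z\in Z,\qquad a=\alpha(V),\qquad b=\operatorname{proj}_{B_1}(b-\Pi V).$$

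**Step 4.** *The contradiction.* If $\Pi V\ne0$, the last equality forces $|b|=1$ and $\Pi V=-sb$ with $s>0$. Then $\lambda_p=0$ and $e(w)=-b\cdot\Pi V=s>0$. If $\Pi V=0$, then (3.1) and (3.4) give
$$e(w)=\lambda_p\big(\Delta(\gamma u,V)-\langle a,V\rangle\big)\ge-c.$$
Both cases contradict (3.3). $\square$

**Theorem 3.1.** *Let $C$ be nonempty, convex and weakly compact, and assume (H1)–(H5). Then there are $u\in C$ and $(\lambda,\xi)\in N(\gamma u)\setminus\{(0,0)\}$ such that*
$$\lambda T(u^*,u,v)+\langle\xi,\gamma\beta(v,u)\rangle+\lambda\mu(u,v)\ge0,\quad\forall v\in C,\ \forall u^*\in A(u).\tag{3.5}$$
*Problem (1.2) has a solution if, in addition, the following qualification holds:*

- *(Q) if $u\in C$, $\xi\in\partial_*^\infty J(\gamma u)$, and $\langle\xi,\gamma\beta(v,u)\rangle\ge0$ for all $v\in C$ with $\mu(u,v)<+\infty$, then $\xi=0$.*

*Condition (Q) is automatic for locally Lipschitz $J$.*

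*Proof.* Write $\Phi_p$ and $\Psi_p$ for the functions attached to $(\lambda_p,\xi_p)$.

**Step 1.** *Convexity and semicontinuity.* Both functions are convex in $v$ and vanish at $v=u$. The map $u\mapsto\gamma\beta(v,u)$ is weak-to-norm continuous on $C$, so $\langle\xi_p,\gamma\beta(v,u)\rangle$ is continuous in $(u,p)$. With our conventions, $(\lambda,s)\mapsto\lambda s$ is u.s.c. on $[0,1]\times[-\infty,+\infty]$ and nondecreasing in $s$. Hence $\Psi_p(u,v)$ is u.s.c. in $(u,p)$ by (H2), and so is $\Phi_p(w^*,u,v)$ by (H3). In particular, the sets
$$M(v)=\{(u,p)\in G:\Phi_p(v^*,u,v)\ge0\ \ \forall v^*\in A(v)\}$$
are closed.

**Step 2.** *An alternative.* Following the argument of Aussel and Hadjisavvas [19], we show that some $(u,p)\in G$ has one of the following properties:

- (I) $\Phi_p(w^*,u,w)\ge0$ for all $w\in C$ and $w^*\in A(w)$;
- (II) $\Phi_p(w^*,w,u)\le0$ for all $w$ in a neighbourhood of $u$ in $C$ and all $w^*\in A(w)$.

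If (3.2) holds, Proposition 3.1 gives (I). Otherwise there are $(u,p)\in G$, points $v_1,\dots,v_n$ with $u\in\operatorname{co}\{v_i\}$, and $v_i^*\in A(v_i)$ with $\Phi_p(v_i^*,u,v_i)<0$ for all $i$. By Step 1, $\Phi_p(v_i^*,w,v_i)<0$ for all $i$ and all $w$ near $u$. For these $w$,
$$\Phi_p(w^*,w,v_i)\le0,\quad\forall w^*\in A(w).$$
If $\lambda_p>0$, this is (H5) for $\xi_p/\lambda_p\in\partial_*J(\gamma u)$. If $\lambda_p=0$, it holds because $\Phi_p$ does not depend on its first argument. Convexity now gives (II).

**Step 3.** *Passage to (3.5).* Fix $v\in C$ and $u^*\in A(u)$, and take $w_n,w_n^*$ from (H4).

In case (I), $\Phi_p(w_n^*,u,u)=0$ and $\Phi_p(w_n^*,u,w_n)\ge0$. By (2.1), $\Phi_p(w_n^*,u,v)\ge0$.

In case (II), $\Phi_p(w_n^*,w_n,u)\le0$ for large $n$, and $\Phi_p(w_n^*,w_n,w_n)=0$. By (2.1), $\Phi_p(w_n^*,w_n,v)\ge0$.

In either case, (H4) and the upper semicontinuity of $\Psi_p(\cdot,v)$ give $\Phi_p(u^*,u,v)\ge0$. This is (3.5).

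**Step 4.** *Normality.* If $\lambda=0$, then $\xi\ne0$, and (3.5) contradicts (Q). So under (Q) we may divide by $\lambda>0$. This gives the inequality in (1.2), which forces $u\in\mathcal D(\mu)$. The last assertion follows from Lemma 2.1(iii). $\square$

**Corollary 3.1.** *Assume the hypotheses of [10, Theorem 3.1], namely:*

- *$E$ is reflexive, $C$ is bounded, $J$ is locally Lipschitz, and (H2) holds;*
- *$A$ has weakly compact values, and $A(u+t(v-u))\to A(u)$ in the Hausdorff metric as $t\downarrow0$, for all $u,v\in C$;*
- *$T(u^*,u,v)$ is convex in $v$, antisymmetric in $(u,v)$, and sequentially weakly u.s.c. in $(u^*,u)$;*
- *$T(u^*,u,v)+T(v^*,v,u)\le0$ whenever $u^*\in A(u)$ and $v^*\in A(v)$.*

*Then (1.2) has a solution, and $u\in\Theta$ for every solution $(u,\xi)$.*

*Proof.* Antisymmetry gives $T(w^*,u,u)=0$, so (H3) holds. Hausdorff convergence lets us choose $w_n^*\in A(w_n)$ with $w_n^*\to u^*$ in norm, which gives (H4). Moreover,
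$$T(u^*,u,v)\le-T(v^*,v,u)=T(v^*,u,v),$$
which gives (H5). Theorem 3.1 applies. Finally, $\langle\xi,\cdot\rangle\le J^\circ(\gamma u;\cdot)$ by Lemma 2.1(iii). $\square$

**Remark 3.1.** The two remaining assumptions of [10], that $\mathcal D(\mu)\neq\emptyset$ and that $J^\circ$ is bi-sequentially weakly u.s.c. with respect to $\gamma$, are not needed. For $T(u^*,u,v)=\langle u^*,v-u\rangle$, (H3) is automatic and (H4) follows from weak\* lower hemicontinuity of $A$. In that case (H5) is the stable quasimonotonicity used in [6–8], with $\partial J$ replaced by $\partial_*J$.

Proposition 3.1 can also be combined with the finite-dimensional approximation argument of Brezis [3].

**Theorem 3.2.** *Let $C$ be nonempty, convex and weakly compact, let $J$ be locally Lipschitz, and assume (H2). Let $A$ be single-valued and put $f(u,v)=T(A(u),u,v)$. Suppose that $f(u,u)=0$, that $f(u,\cdot)$ is convex, and that $f(\cdot,v)$ is u.s.c. on every polytope in $C$. Suppose also that every net $u_i\rightharpoonup u$ in $C$ with $\liminf_if(u_i,u)\ge0$ satisfies $\limsup_if(u_i,v)\le f(u,v)$ for all $v\in C$. Then (1.2) has a solution.*

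*Proof.* Take $d=0$, so that $B=B_0$ and $\lambda_p=1$. Let $P\subset C$ be a polytope. The sets
$$\{(u,\xi)\in G:u\in P,\ f(u,v)+\Psi_{1,\xi}(u,v)\ge0\},\quad v\in P,$$
are closed, and they satisfy (3.2) by convexity. Proposition 3.1, applied on $P$ with the same $R$, gives a common point $(u_P,\xi_P)$.

Direct the polytopes by inclusion, and take a subnet $(u_i,\xi_i)$ converging to some $(u,\xi)\in G$. Upper semicontinuity of $\Psi$ gives
$$\liminf_if(u_i,v)\ge-\Psi_{1,\xi}(u,v),\quad\forall v\in C.$$
For $v=u$ the right side is $0$. Hence $f(u,v)\ge\limsup_if(u_i,v)\ge-\Psi_{1,\xi}(u,v)$ for all $v\in C$. $\square$

For discrete superpotentials the conclusion holds coordinatewise.

**Corollary 3.2.** *Let $F=\ell^s(\mathbb N;\mathbb R^k)$, $1\le s<\infty$, and let $J(y)=\sum_ij_i(y_i)$ be convergent and locally Lipschitz on $F$. Under the hypotheses of Theorem 3.1 or 3.2, problem (1.2) has a solution with*
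$$\xi_i\in\partial_*j_i((\gamma u)_i)\subset\partial_Hj_i((\gamma u)_i)\quad\text{for every }i.$$

*Proof.* When $L$ is the $i$-th copy of $\mathbb R^k$, the map (2.2) for $(J,\xi)$ is the map for $(j_i,\xi_i)$ precomposed with $(x,t)\mapsto(x_i,t)$. So $\xi\in\partial_*J(y)$ implies $\xi_i\in\partial_*j_i(y_i)$. Apply Lemma 2.2. $\square$

In the examples, $E=F$, $\gamma=\mathrm{id}$, $\beta(v,u)=v-u$, $\mu=0$ and $T(u^*,u,v)=\langle u^*,v-u\rangle$. The map $A$ is single-valued, continuous and monotone.

**Example 3.1.** On $\mathbb R^2$ let $J(y)=\vartheta(y_2-|y_1|)$, with $\vartheta$ continuous. Bent valleys of this kind are familiar in weak slope theory. If $|\xi_1|>|\xi_2|$ and $s=\operatorname{sgn}\xi_1$, then
$$h(x,t)=\big(st/2,\ |x_1+st/2|-|x_1|\big)$$
satisfies $|h|\le t$, $\Delta(x,h)=0$ and $\langle\xi,h\rangle\ge(|\xi_1|-|\xi_2|)t/2$. Therefore
$$(\lambda,\xi)\in N(y)\ \Longrightarrow\ |\xi_1|\le|\xi_2|.\tag{3.6}$$

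(a) For $\vartheta=|\cdot|$ we have $\partial J(0)=[-1,1]^2$, and (3.6) removes half of this square. The four vertices remain in $\partial_*J(0)$ by Lemma 2.1(ii) and (iv), so this set is nonconvex. Let $C$ be the closed unit disc and $A(0)=(-1/2,0)$. Then $0\in\Theta$, so the assertion $\Theta\neq\emptyset$ gives no further information. The only possible multiplier at $0$ is $(1/2,0)$, which violates (3.6). Corollary 3.1 thus produces a second, nonzero element of $\Theta$.

(b) Let $\vartheta$ be locally Lipschitz outside $[-1,1]$. It may be nowhere differentiable inside. Take $C=[-1,1]\times[-3,3]$, and suppose that $\langle\xi,v-u\rangle\ge0$ on $C$ with $\xi\in\partial_*^\infty J(u)$. If $|u_2|=3$, then $J$ is Lipschitz near $u$, so $\xi=0$. Otherwise $\xi_2=0$, and (3.6) gives $\xi=0$. Thus (Q) holds and (1.2) is solvable, even when $J$ is not locally Lipschitz.

**Example 3.2.** (a) *The limiting subdifferential is too small.* Let $C$ be the closed unit disc, $J(y)=-|y|$ and $A(u)=(-u_2,u_1)$. At a solution $u\neq0$ of (1.1), the vector $A(u)-u/|u|$ would be a multiple of $u$, which is impossible. So $u=0$, and its multiplier must be $0$. The limiting subdifferential of $J$ at $0$ is the unit circle.

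(b) *Condition (Q) cannot be omitted.* Let $C=[0,1]$, $A=0$ and $J(y)=y^{1/3}$ on $\mathbb R$. For $u>0$, the only possible multiplier is $J'(u)>0$, and $v=0$ violates (1.2). The selection $h=-t$ shows that $\partial_*J(0)=\emptyset$. Hence (1.2) has no solution, although (H1)–(H5) hold.

## 4 Existence results for the refined GHLIP with unbounded constraint set

Now let $E$ be reflexive and let $C$ be closed and convex, possibly unbounded. Weak continuity and semicontinuity are understood sequentially.

**Theorem 4.1.** *Assume (H1)–(H5). Suppose that there are $u_0\in C$ and $r_0>0$ with the following property. Whenever $u\in C$, $\|u-u_0\|>r_0$, $u^*\in A(u)$ and $(\lambda,\xi)\in N(\gamma u)\setminus\{(0,0)\}$, some $v_0\in C$ satisfies*
$$\|v_0-u_0\|<\|u-u_0\|\quad\text{and}\quad\Phi_{\lambda,\xi}(u^*,u,v_0)\le0.\tag{4.1}$$
*Then the conclusions of Theorem 3.1 hold on $C$. If the second inequality in (4.1) can always be made strict, then every solution of (1.2) satisfies $\|u-u_0\|\le r_0$.*

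*Proof.* Fix $r>r_0$. Theorem 3.1 on the weakly compact set $C_r=C\cap\overline B(u_0,r)$ gives $u$ and a nonzero $(\lambda,\xi)\in N(\gamma u)$ satisfying (3.5) for $v\in C_r$. Fix $u^*\in A(u)$ and put $\varphi=\Phi_{\lambda,\xi}(u^*,u,\cdot)$.

There is $v_0\in C$ with $\|v_0-u_0\|<r$ and $\varphi(v_0)\le0$: take $v_0=u$ if $\|u-u_0\|<r$, and use (4.1) otherwise. For $v\in C$ and small $t>0$, the point $v_0+t(v-v_0)$ lies in $C_r$. By (2.1), $\varphi(v)\ge0$. So (3.5) holds on $C$, and Step 4 of the proof of Theorem 3.1 applies unchanged.

For the last assertion, a solution with $\|u-u_0\|>r_0$ would violate (1.2) at $v=v_0$. $\square$

**Remark 4.1.** Let $J$ be locally Lipschitz. By Lemma 2.1(iii), condition (4.1) follows from the same condition written with $\lambda=1$ and $J^\circ(\gamma u;\cdot)$ in place of $\xi$. That is the coercivity assumption of [10, Theorem 4.1], so this theorem also extends to (1.2).

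## 5 Conclusions

The KKM principle holds on the graph of the nonconvex map $N$ whenever $\gamma$ is compact and (H1) holds. This strengthens the conclusion of [10, Theorem 3.1] with no added hypothesis. It also extends the theorem to non-Lipschitz superpotentials satisfying (H1), in Fritz John form in general and in normal form under (Q).

The multiplier is not refined where every Clarke subgradient is a Fréchet subgradient, for instance when $J$ is convex. For integral functionals over a nonatomic measure we claim no pointwise analogue of Corollary 3.2. Two questions remain open here:

- (i) whether Proposition 3.1 has a version for lower semicontinuous $J$;
- (ii) which closed subsets of the graph of $\partial_*J$ still give Theorem 3.1.
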